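\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE\bf Stochastic Approximation with Unbounded Markovian Noise:\\
A Projection-Free Theorem with a Sharp Confidence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for queues and auto-regressive models lead to non-linear Stochastic Approximation (SA) with unbounded multiplicative Markovian noise. Haque and Maguluri \cite{HM} proved a mean-square bound for such recursions when the noise has two moments and the iterates are projected onto a ball known to contain the solution. They asked for a concentration bound without the projection. We prove one, assuming only $p>1$ moments. For step sizes $\alpha_k\asymp k^{-\xi}$ with $\xi>1/\min\{p,2\}$, the error decays at the optimal rate whenever the allowed failure probability exceeds a threshold of order $(\sum_{j<k}\alpha_j)^{-\xi p}$. An example shows that this order is exact. The summable threshold proposed in \cite{HM} can be guaranteed for some $\xi$ if and only if $p>4$, and it fails to exist in their $M/M/1$ example. We also obtain the $\mathcal O(1/k)$ mean-square rate, and its analogue for every $p>1$, with a restart rule that needs no prior bound on the solution. The results apply to TD learning and to least mean squares.
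\end{abstract}

\section{Introduction}
Many Reinforcement Learning (RL) and estimation algorithms solve an equation from a single trajectory of a Markov chain by Stochastic Approximation (SA) \cite{RM}. When the state is a queue length or an inventory level, the noise is unbounded, and it multiplies the iterate. One long excursion of the chain can then enlarge the error exponentially. Borkar et al.\ \cite{BCDKM} showed that a scalar SA driven by an $M/M/1$ queue can converge almost surely (a.s.) while its mean-square error diverges.

Haque and Maguluri \cite{HM} prevent this divergence by projection. Their theorem turns a Lyapunov function for the averaged dynamics into an $\mathcal O(1/k)$ mean-square bound, given second moments of the noise and of a solution to the Poisson equation. The user has to know a ball containing the solution, the Lyapunov function must not increase under projection onto that ball, and the bound grows with its radius. For the unprojected algorithm they pose an open problem \cite[Sections 3.3 and 8]{HM}. They ask for an error bound that holds with probability $1-\delta$, tends to zero when $\delta$ is above a summable threshold $\delta_0(k)$, and diverges when $\delta$ is below it.

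We make the following contributions.

\noindent\textbf{Finite-Time Guarantees without Projection:} We bound the error of the unmodified SA when the noise has $p>1$ moments, so infinite variance is allowed. The step size does not depend on the noise level or on $\delta$. In the setting of \cite{HM}, the result reads as follows.
\begin{itheorem}
Run the SA of \cite{HM} with $\alpha_k\asymp 1/k$ and no projection. With probability $1-\delta$, the squared error is $\mathcal O(1/(\delta k))$ once $k\geq \exp(C/\sqrt\delta)$. In the worst case, neither $1/(\delta k)$ nor the exponent $1/\sqrt\delta$ can be improved by more than a constant factor.
\end{itheorem}

\noindent\textbf{The Confidence Threshold:} For $\alpha_k\asymp k^{-\xi}$ with $\xi>1/\min\{p,2\}$, the worst-case threshold has exact order $(\sum_{j<k}\alpha_j)^{-\xi p}$. It is summable if and only if $p\,\xi(1-\xi)>1$. Thus the transition anticipated in \cite{HM} does occur, but their assumptions do not yield a summable threshold. We also rule out a summable threshold in the $M/M/1$ example that prompted the question.

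\noindent\textbf{Mean-Square Bounds without a Known Radius:} By the example of \cite{BCDKM}, a general mean-square bound requires some change to the algorithm. We show that it suffices to restart the iterate when it leaves a ball whose radius is estimated from the data. This removes both the prior bound on the solution and the compatibility condition between the Lyapunov function and the ball.

\noindent\textbf{Methodological Contribution:} The usual Poisson correction of a Lyapunov function can exceed the function itself when the noise is large. We clip the correction at half the value of the function, which gives a one-step inequality for noise of any size. We then record the expansion caused by the noise as the workload of a single-server queue. The error, discounted by this workload, satisfies a bound of the classical form. Since the workload depends only on the Markov chain, its tail can be studied separately from the iterates.

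\section{Related Work}
\noindent\textbf{SA with Unbounded Markovian Noise:} The closest work is \cite{HM}, whose framework we adopt. Asymptotic results go back to \cite{BMP,KY}. Moment bounds without projection were obtained for linear SA in \cite{DMNSW} and for non-linear SA in \cite{BCDKM}. Both papers assume a multiplicative (super-Lyapunov) drift condition on the chain, together with a matching growth restriction on the noise. These hypotheses imply geometric ergodicity and exclude the $M/M/1$ example. We assume no mixing rate, and moments of the error may diverge in our setting.

\noindent\textbf{Concentration of SA:} Mean-square bounds for bounded noise are developed in \cite{SY} and surveyed in \cite{CM}. Concentration under multiplicative martingale noise is studied in \cite{CMZ,Cha}, and for unprojected linear TD learning in \cite{LO}. Agrawal, Maguluri and Zubeldia \cite{AMZ} treat general step sizes and heavy-tailed additive noise, and give worst-case examples. Their chain is finite and their multiplicative noise is bounded. The bounds in \cite{CMZ,Cha,AMZ} hold simultaneously for all times. Ours hold at each fixed time, for general state spaces and unbounded multiplicative noise.

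\noindent\textbf{Heavy Tails:} For $1<p<2$, the rate $\E\|x_k-x^*\|^p=\mathcal O(k^{1-p})$ is proved for independent additive noise in \cite{CYOB}. Almost sure convergence under conditional $p$-th moment bounds is studied in \cite{NNNM}. Our restart rule attains the rate of \cite{CYOB} when the heavy-tailed noise is Markovian and multiplicative.

\noindent\textbf{Proof Techniques:} Correcting a Lyapunov function with the Poisson solution is classical \cite{BMP,KY}, and recent uses include \cite{HM,AMZ,LXZ}. Dividing an almost-supermartingale by the product of its growth factors is due to Robbins and Siegmund \cite{RS}. We replace the logarithm of that product by Lindley's recursion \cite{Lin}, so that old excursions are eventually forgotten. Resetting an iterate that leaves a ball comes from the truncation method of Chen and Zhu \cite{CZ}.

\section{Problem Setting and Main Result}\label{sec:main}
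Let $\{Y_k\}$ be a Markov chain on a general state space $\mathcal Y$, with kernel $P$, initial state $y_0$ and stationary distribution $\mu$. We seek a root $x^*\in\R^d$ of $\bar F(x)=\E_{Y\sim\mu}[F(x,Y)]$ by running
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)+M_k\big)
\end{equation}
from a deterministic $x_0$. Put $\F_k=\sigma(Y_0,M_0,\dots,Y_{k-1},M_{k-1},Y_k)$. Given $\F_k$, the law of $Y_{k+1}$ is $P(Y_k,\cdot)$. Let $\|\cdot\|$ be any norm, with dual $\|\cdot\|_*$, and write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Throughout,
\[
p>1,\qquad q=\min\{p,2\},\qquad \beta=1-1/q,\qquad \tau_k=\sum_{j<k}\alpha_j .
\]
The $A_i$ and $B_i$ below are non-negative measurable functions on $\mathcal Y$.

\begin{assumption}\label{as:F}
For all $x$ and $y$, $\|F(x,y)\|\le A_1(y)\|x-x^*\|+B_1(y)$.
\end{assumption}

\begin{assumption}\label{as:V}
The Poisson equation $V_x(y)=F(x,y)+PV_x(y)-\bar F(x)$ has a solution such that
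\[
\|V_x(y)-V_{x'}(y)\|\le A_2(y)\|x-x'\|,\qquad \|V_{x^*}(y)\|\le B_2(y).
\]
\end{assumption}

\begin{assumption}\label{as:M}
We have $\E[M_k|\F_k]=0$ and $\E[\|M_k\|^p|\F_k]^{1/p}\le A_3(Y_k)\|x_k-x^*\|+B_3(Y_k)$. For $i=1,2,3$, the sequences $\{A_i(Y_k)\}_k$ and $\{B_i(Y_k)\}_k$ are bounded in $L^p$.
\end{assumption}

\begin{assumption}\label{as:Phi}
There are a differentiable function $\Phi$ with $\Phi(0)=0$ and constants $\eta,L,u>0$ such that, for all $x,x'$,
\[
\langle\nabla\Phi(x-x^*),\bar F(x)\rangle\le-\eta\Phi(x-x^*),\qquad
\|\nabla\Phi(x)-\nabla\Phi(x')\|_*\le L\|x-x'\|,\qquad \|x\|^2\le u\Phi(x).
\]
\end{assumption}

\begin{remark}
For $p=2$ these are the hypotheses of \cite{HM} on the domain $\R^d$, with their a.s.\ bound on $M_k$ relaxed. They state smoothness as a quadratic upper bound on $\Phi$. Their proof uses the Lipschitz-gradient form, and the two forms are equivalent for convex $\Phi$.
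\end{remark}

\begin{assumption}\label{as:step}
The step sizes are $\alpha_k=\alpha/(k+K)^\xi$ with $\alpha>0$, $K\ge1$ and $\xi\in[0,1]$. With $\zeta=\xi/(\alpha K^{1-\xi})$, they satisfy $\eta\alpha_0\le1$ and $2\beta\zeta<\eta$.
\end{assumption}

\begin{remark}
For $\xi=1$ and $p\geq 2$ this says $1<\eta\alpha\le K$. For $0<\xi<1$ it holds when $K$ is large, and for $\xi=0$ it says $\eta\alpha\le1$. The size of the noise does not enter.
\end{remark}

Fix $\gamma>0$ with $\beta\zeta\le\gamma<\eta/2$. Set $\theta=(\eta-2\gamma)/6$ and $\kappa=\sqrt{uL/2}$. We collect the multiplicative and the additive noise levels in the functions
\[
A=\eta+\zeta+A_1+A_2+(PA_2^p)^{1/p}+A_3,\qquad B=B_1+B_2+(PB_2^p)^{1/p}+B_3 .
\]
Both $\hat A=\sup_k\|A(Y_k)\|_{L^p}$ and $\hat B=\sup_k\|B(Y_k)\|_{L^p}$ are finite by Assumption \ref{as:M}. Theorems \ref{thm:moment}--\ref{thm:restart} are proved in Appendix \ref{app:main}, and the remaining results of this section in Appendix \ref{app:lower}.

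\subsection{Finite-Time Bounds without Projection}
Define a workload process by $W_0=0$ and
\begin{equation}\label{eq:W}
W_{k+1}=\big[W_k+\ell_k-\theta\alpha_k\big]^+,\qquad
\ell_k=\frac1q\log\Big(1+\big(120p\kappa\alpha_kA(Y_k)\big)^q\Big).
\end{equation}
The arrival $\ell_k$ measures the expansion that the noise can cause at time $k$. The service $\theta\alpha_k$ is a share of the negative drift.

\begin{theorem}\label{thm:moment}
Under Assumptions \ref{as:F}--\ref{as:step}, the iterates \eqref{eq:sa} satisfy, for all $k\ge0$,
\[
\big\|e^{-W_k}(x_k-x^*)\big\|_{L^p}\le \EE_k:=3\kappa e^{-\gamma\tau_k}\|x_0-x^*\|+240\kappa p\,\hat B\,\theta^{-1/q}\alpha_k^{\beta}.
\]
\end{theorem}

Note that $\EE_k=\mathcal O(\alpha_k^\beta)$ and that $\EE_k$ does not involve $\hat A$. Estimating the tail of $W_k$ gives our main result.

\begin{theorem}\label{thm:conc}
Let Assumptions \ref{as:F}--\ref{as:step} hold, and put $a=120p\kappa\hat A$. There is a constant $C$, depending only on $q,\theta,\alpha,K,\xi$, such that the following hold for all $k\ge1$ and $\delta\in(0,1)$.
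\begin{enumerate}[(a)]
\item If $\xi>1/q$, then $x_k\to x^*$ a.s., and with probability at least $1-\delta$,
\begin{equation}\label{eq:f}
\|x_k-x^*\|\le 6\,\delta^{-1/p}\,\EE_k\,\exp\Big(\big[C(a\delta^{-1/p})^{1/\xi}-\tau_k\big]^+\Big).
\end{equation}
\item In each of the following cases, $\|x_k-x^*\|\le6\,\delta^{-1/p}\EE_k$ with probability at least $1-\delta$:
\begin{enumerate}[(1)]
\item $\xi=0$ and $\delta\ge2J_k(2a\theta^{-1/q}\alpha^\beta)^p$, where $J_k=2+\log_2(1+\theta\tau_k)$;
\item $0<\xi\le1/q$ and $\delta\ge\big(Ca\,\alpha_k^\beta\log^{1/q}(k+2)\big)^p$;
\item $\xi\in[0,1]$ and $\delta\ge2a^p\big(\sum_{j<k}\alpha_j^q\big)^{p/q}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=2$ and $\xi=1$, part (a) gives the upper bound of the Informal Theorem. If $\delta$ and $\hat A$ are known in advance, part (b)(3) removes the exponential waiting time: it applies at every $k$ when $K\ge1+2a^2\alpha^2/\delta$. For bounded noise, \cite{Cha} similarly tunes the step size to $\delta$.
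\end{remark}

\begin{remark}
The constant $C$ is the same for all $p\ge2$, so light tails are also covered. Suppose the assumptions hold for all $p\geq2$, with $\hat A,\hat B=\mathcal O(p^s)$. Choose $p=2+\log(1/\delta)$ in \eqref{eq:f}. The error is then $\mathcal O(\sqrt{\alpha_k}\log^{1+s}(e/\delta))$ once $\tau_k$ exceeds a constant multiple of $\log^{(1+s)/\xi}(e/\delta)$.
\end{remark}

\subsection{Mean-Square Bounds without a Known Radius}
The following procedure uses $2n$ consecutive samples and makes one query per sample. Its only parameters are $\eta$ and $\kappa$.
\begin{enumerate}
\item Keep $x_0=x_1=\dots=x_n$. Compute $\hat F=\frac1n\sum_{j<n}(F(x_0,Y_j)+M_j)$ and $R=16\kappa\|\hat F\|/\eta$.
\item For $j=0,\dots,n-1$, compute $\tilde x=x_{n+j}+\frac{4}{\eta(j+4)}\big(F(x_{n+j},Y_{n+j})+M_{n+j}\big)$. Set $x_{n+j+1}=\tilde x$ if $\|\tilde x-x_0\|\le R$, and $x_{n+j+1}=x_0$ otherwise.
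\end{enumerate}

\begin{theorem}\label{thm:restart}
Let Assumptions \ref{as:F}--\ref{as:Phi} hold for this procedure. Define $\hat A$ with $\zeta=\eta/4$, and put $R_0=\kappa\|\bar F(x_0)\|/\eta$. There is an absolute constant $C$ such that, for all $n\ge1$,
\[
\|x_{2n}-x^*\|_{L^p}\le \frac{Cp\kappa^2(\hat AR_0+\hat B)}{\eta\, n^{\beta}} .
\]
\end{theorem}

For $p=2$ this is the $\mathcal O(1/n)$ mean-square rate of \cite{HM}. The radius that their user must supply is replaced by $R_0$, which the algorithm does not need to know. A remark in Appendix \ref{app:lemmas} explains how our argument also covers their projected recursion.

\subsection{SA with slowly decaying failure probability}
The next theorem shows that both factors in \eqref{eq:f} are needed.

\begin{theorem}\label{thm:lower}
Fix $p>1$ and $\alpha_k=\alpha/(k+K)^\xi$ with $K\geq1$, $\xi\in(0,1]$ and $\alpha_0\le1/2$. There are constants $c,C>0$, depending only on $p,\alpha,K,\xi$, and scalar recursions satisfying Assumptions \ref{as:F}--\ref{as:Phi} with $\bar F(x)=-x$, $\Phi(x)=x^2$ and $\eta=2$, with the following properties.
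\begin{enumerate}[(a)]
\item One recursion, with $x_0=1$, $\hat A\le C$ and $\hat B=0$, satisfies
\[
\PP\big(|x_k|\ge e^{t-2\tau_k}\big)\ge c\,t^{-\xi p}\qquad\text{for all $k$ and all } t\in[2,k/4].
\]
In particular, $\PP(|x_k|\ge e^{\tau_k})\ge c\,(3\tau_k)^{-\xi p}$ for all large $k$.
\item For each $k\geq C$ and $\delta\in(0,1/2]$, some recursion with $x_0=0$ and $\hat A,\hat B\le C$ satisfies $\PP(|x_k|\ge c\,\alpha_k^\beta\delta^{-1/p})\ge\delta$.
\end{enumerate}
\end{theorem}

We can now answer the question of \cite{HM}. Call $f$ a \emph{valid bound} if $\PP(\|x_k-x^*\|\le f(k,\delta))\ge1-\delta$ for all $k$ and $\delta$. Call a positive sequence $\delta_0(k)$ a \emph{threshold} of $f$ if $f(k,\delta(k))\to0$ whenever $\delta(k)/\delta_0(k)\to\infty$, and $f(k,\delta(k))\to\infty$ whenever $\delta(k)/\delta_0(k)\to0$. The question asks for a valid bound with a summable threshold.

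\begin{corollary}\label{cor:thr}
\begin{enumerate}[(a)]
\item If $\xi>1/q$ and $\EE_0>0$, the bound \eqref{eq:f} has threshold $\delta_0(k)=\tau_k^{-\xi p}$. This sequence is summable if and only if $p\,\xi(1-\xi)>1$.
\item If $\xi\in(0,1]$ and $p\,\xi(1-\xi)\le1$, no valid bound for the recursion of Theorem \ref{thm:lower}(a) has a summable threshold.
\end{enumerate}
\end{corollary}

Since $\xi(1-\xi)\leq1/4$, part (b) applies to every $\xi\in(0,1]$ when $p\le4$. When $p>4$, any $\xi$ slightly above $1/2$ gives a summable threshold. For $p=2$ and $\xi=1$, the threshold has order $1/\log^2k$.

The chain behind Theorem \ref{thm:lower}(a) is designed to be a worst case. However, summability also fails in the example of \cite{BCDKM,HM}. Let $Q_0=0$ and $Q_{k+1}=[Q_k+D_{k+1}]^+$, where the $D_k$ are i.i.d.\ signs with $\PP(D_k=1)=\lambda\in(0,1/2)$. The stationary mean is $\bar Q=\lambda/(1-2\lambda)$. With i.i.d.\ standard normal $\omega_k$ independent of the queue, consider
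\begin{equation}\label{eq:mm1}
x_{k+1}=x_k+\frac{1}{k+1}\big((Q_{k+1}-\bar Q-1)x_k+\omega_k\big).
\end{equation}

\begin{proposition}\label{prop:mm1}
For each $s>\log(1/\lambda)$, the recursion \eqref{eq:mm1} satisfies $\PP(|x_k|\ge1)\ge k^{-s}$ for all large $k$. Hence, for $\lambda\in(1/e,1/2)$, no valid bound has a summable threshold.
\end{proposition}

\section{Applications: Policy Evaluation and Regression with Markovian Data}\label{sec:app}
For linear SA, the assumptions follow from a single moment condition.

\begin{proposition}\label{prop:lin}
Let $F(x,y)=T(y)x+b(y)$ and $M_k=0$. Suppose that the stationary means $\bar T,\bar b$ exist and that all eigenvalues of $\bar T$ have negative real part. Let
\[
\Gamma(y)=\sum_{j\ge0}\big(\|P^jT(y)-\bar T\|+\|P^jb(y)-\bar b\|\big).
\]
If $\Gamma$ and $P\Gamma$ are finite and $\sup_k\E[\Gamma(Y_k)^p]<\infty$, then Assumptions \ref{as:F}--\ref{as:Phi} hold.
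\end{proposition}
\begin{proof}
Take $V_x=\sum_{j\geq0}\big((P^jT-\bar T)x+P^jb-\bar b\big)$, which solves the Poisson equation by dominated convergence. The functions $A_1,A_2,B_1,B_2$ can be taken to be multiples of $1+\Gamma$. Take $\Phi(x)=x^\top Sx$, where $S\succ0$ solves $\bar T^\top S+S\bar T=-I$. The drift condition then holds with $\eta=1/\lambda_{\max}(S)$.
\end{proof}

\noindent\textbf{Average-Reward TD$(\lambda)$:} Section 4.1 of \cite{HM} verifies Assumptions \ref{as:F}--\ref{as:Phi} with $p=2$ for TD$(\lambda)$ on a countable state space with unbounded rewards and features. The verification takes place on a linear subspace that the update preserves, and it does not use the ball. Under their hypotheses, Theorems \ref{thm:moment} and \ref{thm:conc} therefore apply to their algorithm with the projection onto the ball deleted. Theorem \ref{thm:restart} gives their mean-square rate without a prior bound on the value function parameters.

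\noindent\textbf{Least Mean Squares:} Let $\phi_{k+1}=\Theta\phi_k+w_k$, where $\Theta$ has spectral radius below one. We observe $\phi_k$ and $\phi_k^\top x^*+v_k$, where $\{w_k\}$ and $\{v_k\}$ are independent centered i.i.d.\ sequences. Assume that the stationary covariance $\Sigma$ of $\phi_k$ is positive definite. The update is $F(x,(\phi,v))=\phi\phi^\top(x^*-x)+\phi v$. We have $P^j(\phi\phi^\top)-\Sigma=\Theta^j(\phi\phi^\top-\Sigma)(\Theta^j)^\top$, and $P^j(\phi v)=0$ for $j\ge1$. Thus $\Gamma\le C(1+\|\phi\|^2+\|\phi\||v|)$. Theorems \ref{thm:moment}--\ref{thm:restart} apply whenever $\E\|w_0\|^{2p}+\E|v_0|^p<\infty$ for some $p>1$. So any moment of $w_k$ above the second suffices, whereas \cite{HM} uses the fourth.

\section{Conclusion}
We gave finite-time guarantees for unprojected SA with unbounded Markovian noise that has $p>1$ moments. For $\xi>1/q$ we identified the order of the confidence level at which these guarantees break down. We also showed that a radius estimated from the data restores moment bounds. Two questions remain. For $\xi\le1/q$ we have not proved that the conditions in Theorem \ref{thm:conc}(b) are necessary. For the $M/M/1$ example we have not determined the exact decay rate of the failure probability.

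\begin{thebibliography}{99}\small
\bibitem{HM} S.~U. Haque and S.~T. Maguluri, ``Stochastic approximation with unbounded Markovian noise: A general-purpose theorem,'' arXiv:2410.21704, 2024.
\bibitem{RM} H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.
\bibitem{BCDKM} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn, ``The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning,'' arXiv:2110.14427, 2021.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{DMNSW} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, ``On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning,'' in \emph{COLT}, 2021.
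\bibitem{SY} R. Srikant and L. Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{COLT}, 2019.
\bibitem{CM} Z. Chen and S.~T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.
\bibitem{CMZ} Z. Chen, S.~T. Maguluri, and M. Zubeldia, ``Concentration of contractive stochastic approximation: Additive and multiplicative noise,'' \emph{Ann. Appl. Probab.}, vol.~35, 2025.
\bibitem{Cha} S. Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach,'' arXiv:2607.17595, 2026.
\bibitem{LO} W.-C. Lee and F. Orabona, ``A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging,'' arXiv:2606.24981, 2026.
\bibitem{AMZ} S. Agrawal, S.~T. Maguluri, and M. Zubeldia, ``Concentration of general stochastic approximation under heavy-tailed Markovian noise,'' arXiv:2605.20999, 2026.
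\bibitem{CYOB} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos, ``Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis,'' arXiv:2603.19648, 2026.
\bibitem{NNNM} H.~H. Nguyen, Q.~D.~T. Nguyen, D.~A. Nguyen, and S.~T. Maguluri, ``Almost sure convergence of stochastic approximation: An interplay of noise and step size,'' arXiv:2602.10580, 2026.
\bibitem{LXZ} X. Liu, Z. Xie, and S. Zhang, ``Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift,'' arXiv:2605.07104, 2026.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
\bibitem{Lin} D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, 1952.
\bibitem{CZ} H.-F. Chen and Y.-M. Zhu, ``Stochastic approximation procedures with randomly varying truncations,'' \emph{Sci. Sinica Ser. A}, vol.~29, 1986.
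\end{thebibliography}

\appendix
\section{Proof of the Main Theorems \ref{thm:moment}, \ref{thm:conc} and \ref{thm:restart}}\label{app:main}
\textbf{Notation:} Write $z_k=x_k-x^*$. Replacing $\Phi$ by $2\Phi/L$ changes neither $\eta$ nor $\kappa$, so we assume $L=2$. Put $\rho=\sqrt\Phi$ and $\Psi=\rho^p$. Minimizing over $h$ in $0\le\Phi(z+h)\le\Phi(z)+\langle\nabla\Phi(z),h\rangle+\|h\|^2$ gives $\|\nabla\Phi\|_*\le2\rho$. Hence $\rho$ is $1$-Lipschitz, $\Psi$ is continuously differentiable, and
\begin{equation}\label{eq:basic}
\rho(z)\le\|z\|\le\kappa\rho(z),\qquad \|\nabla\Psi\|_*\le p\rho^{p-1},\qquad
\langle\nabla\Psi(x-x^*),\bar F(x)\rangle\le-\tfrac{p\eta}{2}\Psi(x-x^*).
\end{equation}
Since $\log(\alpha_k/\alpha_{k+1})\le\xi/(k+K)\le\zeta\alpha_k$ and $\beta\zeta\leq\gamma$, we also have
\begin{equation}\label{eq:steps}
0\le\alpha_k-\alpha_{k+1}\le\zeta\alpha_k^2,\qquad \alpha_j^\beta\le e^{\gamma(\tau_k-\tau_j)}\alpha_k^\beta\quad(j\le k).
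\end{equation}
Let $\operatorname{clip}(s;c)$ be the point of $[-c,c]$ nearest to $s$. Our Lyapunov function is
\begin{equation}\label{eq:U}
\U(z,v)=\Psi(z)+\operatorname{clip}\big(\langle\nabla\Psi(z),v\rangle;\,\Psi(z)/2\big),\qquad\text{so that}\qquad \tfrac12\Psi(z)\le\U(z,v)\le\tfrac32\Psi(z).
\end{equation}
We use three lemmas, which are proved in Appendix \ref{app:lemmas}. The first is deterministic.

\begin{lemma}\label{lem:det}
Let $z,z',D,v,v',w\in\R^d$, $t\in[0,1]$, $m\ge0$ and $r=\rho(z)$. Suppose that
\[
\Phi(z')\le\Phi(z+D),\qquad \max\{\|D\|,\|z'-z\|,\|v\|,\|w\|,tr\}\le m,\qquad r\|v'-w\|\le m^2 .
\]
Then
\[
\U(z',v')\le e^{-pt/2}\Big[\U(z,v)+7r^{p-q}(pm)^q+2(15pm)^p\Big]+\langle\nabla\Psi(z),D+w-v\rangle+\tfrac{pt}{2}\Psi(z).
\]
\end{lemma}

The second lemma is a version of Theorem \ref{thm:moment} that permits restarts. In it, $Y_0$ may be random and $\F_0$ non-trivial.

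\begin{lemma}\label{lem:rec}
Let $\{x_k\}$ be adapted, with $x_0$ deterministic, and let Assumptions \ref{as:F}--\ref{as:step} hold. Put $\tilde x_{k+1}=x_k+\alpha_k(F(x_k,Y_k)+M_k)$. Let $E\in\F_0$, and let $H_k,G_k\ge0$ be $\F_k$-measurable with $\|G_k\|_{L^p}\le\hat G$. Suppose that on $E$, for all $k$,
\begin{enumerate}[(i)]
\item $A(Y_k)\|z_k\|+B(Y_k)\le H_k\|z_k\|+G_k$;
\item either $x_{k+1}=\tilde x_{k+1}$ or $3\Psi(z_{k+1})\le\Psi(\tilde x_{k+1}-x^*)$.
\end{enumerate}
Define $\ell_k$ and $W_k$ by \eqref{eq:W} with $H_k$ in place of $A(Y_k)$, and let $U_k=\U(z_k,\alpha_kV_{x_k}(Y_k))$. Then, on $E$,
\begin{equation}\label{eq:one}
\E[U_{k+1}|\F_k]\le e^{p\ell_k-p(\gamma+2\theta)\alpha_k}U_k+\theta\alpha_k\big(60p\,\theta^{-1/q}\alpha_k^\beta G_k\big)^p .
\end{equation}
Moreover, $\|\mathbf 1_Ee^{-W_k}z_k\|_{L^p}\le3\kappa e^{-\gamma\tau_k}\|z_0\|+240\kappa p\,\hat G\,\theta^{-1/q}\alpha_k^\beta$.
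\end{lemma}

The third lemma concerns the queue \eqref{eq:W}. For $n\le k$, put
\[
S_k=\sum_{j<k}\ell_j,\qquad W_{n,k}=\max_{n\le m\le k}\sum_{j=m}^{k-1}(\ell_j-\theta\alpha_j).
\]

\begin{lemma}\label{lem:queue}
With $a$ and $J_k$ as in Theorem \ref{thm:conc}:
\begin{enumerate}[(a)]
\item $\PP(S_k>s)\le\big(a^q\sum_{j<k}\alpha_j^q/s\big)^{p/q}$ for all $s>0$.
\item $\PP(W_{n,k}>1)\le J_k(2a\theta^{-1/q}\alpha_n^\beta)^p$.
\item If $\xi q>1$, then $\PP(S_\infty>C_0t^{1/\xi})\le(a/t)^p$ for all $t>0$, where $C_0=\frac2q\alpha^{1/\xi}\int_0^\infty\log(1+s^{-\xi q})\,ds<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Apply Lemma \ref{lem:rec} with $E$ the whole sample space, $H_k=A(Y_k)$ and $G_k=B(Y_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
By Theorem \ref{thm:moment} and Markov's inequality, with probability at least $1-\delta/2$,
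\begin{equation}\label{eq:markov}
\|z_k\|\le(2/\delta)^{1/p}\EE_ke^{W_k}\le6\,\delta^{-1/p}\EE_ke^{W_k-1}.
\end{equation}
It remains to bound $W_k$ outside an event of probability $\delta/2$. Unrolling \eqref{eq:W} gives $W_k=W_{0,k}\le S_k$. Let $n$ be the least index with $\tau_n\ge\tau_k/2$. For $m<n$ we have $\tau_k-\tau_m>\tau_k/2$, so
\begin{equation}\label{eq:split}
W_k\le\max\{W_{n,k},\,S_k-\theta\tau_k/2\}.
\end{equation}
Below, constants depend only on $q,\theta,\alpha,K,\xi$.

\emph{Part (a).} Put $T=(a\delta^{-1/p})^{1/\xi}$. Lemma \ref{lem:queue}(c) with $t=4a\delta^{-1/p}$ gives $\PP(S_\infty>C_1T)\le\delta/4$. Next, as $j\to\infty$,
\begin{equation}\label{eq:decay}
\tau_j^\xi\alpha_j^\beta=\mathcal O\big(j^{-\xi(\xi-1/q)}\log j\big).
\end{equation}
Since $\xi>1/q$ and $\tau_k\le2\tau_n$, it follows that $J_k\alpha_n^\beta\le C\tau_k^{-\xi}$. Lemma \ref{lem:queue}(b) then gives
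\[
\PP(W_{n,k}>1)\le(Ca\tau_k^{-\xi})^p=\delta\big(C(T/\tau_k)^\xi\big)^p .
\]
Choose $C_2\ge2C_1/\theta$ so large that $CC_2^{-\xi}\le1/4$. If $\tau_k\ge C_2T$, then \eqref{eq:split} gives $\PP(W_k>1)\le\delta/2$. If $\tau_k<C_2T$, then $W_k\le S_\infty\le C_1T\le(C_1+C_2)T-\tau_k$ with probability at least $1-\delta/4$. In both cases \eqref{eq:f} follows from \eqref{eq:markov}.

For a.s.\ convergence we use the theorem of \cite{RS}. It states that if non-negative adapted sequences satisfy $\E[U_{k+1}|\F_k]\le(1+b_k)U_k-c_k+d_k$ and $\sum(b_k+d_k)<\infty$ a.s., then a.s.\ $U_k$ converges and $\sum c_k<\infty$. Our assumptions remain true when $p$ is replaced by $q$. With this exponent, \eqref{eq:one} has the required form, with $c_k=(1-e^{-q\gamma\alpha_k})U_k$ and with $b_k$ and $d_k$ constant multiples of $\alpha_k^qA(Y_k)^q$ and $\alpha_k^qB(Y_k)^q$. These have summable expectations. As $\sum\alpha_k=\infty$, the limit of $U_k$ is zero, and so $z_k\to0$.

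\emph{Part (b).} It suffices to show that $\PP(W_k>1)\le\delta/2$. In case (1) this is Lemma \ref{lem:queue}(b) applied to $W_{0,k}$. In case (3) it is Lemma \ref{lem:queue}(a) with $s=1$. In case (2) we have $\xi<1$ and $\tau_j\asymp j^{1-\xi}$ for $j\geq1$. Hence
\[
\alpha_n\le C\alpha_k,\qquad J_k\le C\log(k+2),\qquad \sum_{j<k}\alpha_j^q\le C\tau_k\alpha_k^{q-1}\log(k+2).
\]
By \eqref{eq:split} and Lemma \ref{lem:queue}(a),(b), $\PP(W_k>1)\le\big(Ca\alpha_k^\beta\log^{1/q}(k+2)\big)^p$. Doubling $C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
The drift condition gives $\eta\rho(z_0)^2\le2\rho(z_0)\|\bar F(x_0)\|$. Hence
\begin{equation}\label{eq:R0}
\|z_0\|\le\kappa\rho(z_0)\le2R_0 .
\end{equation}
Put $\Delta=\hat F-\bar F(x_0)$ and $s_0=2\hat AR_0+\hat B$.

\emph{Step 1: the estimation error.} The Poisson equation gives
\[
n\Delta=X_n+V_{x_0}(Y_0)-V_{x_0}(Y_n),\qquad X_j=\sum_{i<j}N_i,\qquad N_i=M_i+V_{x_0}(Y_{i+1})-PV_{x_0}(Y_i).
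\]
The $N_i$ are martingale differences, $\|N_i\|_{L^p}\le2s_0$, and $\|V_{x_0}(Y_i)\|_{L^p}\le s_0$. Apply Lemma \ref{lem:det} with $z=X_j$, $z'=X_{j+1}$, $D=N_j$, $m=\|N_j\|$, $t=0$ and $v=v'=w=0$. Let $\sigma=\max_{j\le n}\|\rho(X_j)\|_{L^p}$. Taking expectations, using H\"older's inequality and summing over $j$ gives
\[
\sigma^p\le n\big(7\sigma^{p-q}(2ps_0)^q+2(30ps_0)^p\big).
\]
One of the two terms on the right is at least $\sigma^p/2$. In either case $\sigma\le120p\,n^{1/q}s_0$. Therefore $\|\Delta\|_{L^p}\le122\kappa p\,s_0n^{-\beta}$.

\emph{Step 2: an inaccurate radius.} Let $E=\{\|\Delta\|\le\|\bar F(x_0)\|/2\}\in\F_n$. Outside $E$ we have $R_0\le2\kappa\|\Delta\|/\eta$ and $R\le48\kappa\|\Delta\|/\eta$. All iterates lie within distance $R$ of $x_0$, so by \eqref{eq:R0},
\[
\|\mathbf 1_{E^c}z_{2n}\|_{L^p}\le52\kappa\|\Delta\|_{L^p}/\eta .
\]

\emph{Step 3: an accurate radius.} On $E$ we have $8R_0\le R\le24R_0$, so $\|z_{n+j}\|\le26R_0$ for all $j$. At a restart,
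\[
\kappa\rho(\tilde x-x^*)\ge\|\tilde x-x_0\|-\|z_0\|\ge6R_0\ge3\kappa\rho(z_0),
\]
which gives condition (ii) of Lemma \ref{lem:rec}. Apply that lemma to the process started at time $n$, with $H_j=0$ and $G_j=26R_0A(Y_{n+j})+B(Y_{n+j})$. Then $W_j=0$ for all $j$. The step sizes $\alpha_j=4/(\eta(j+4))$ satisfy Assumption \ref{as:step}, and we take $\gamma=\eta/4$ and $\theta=\eta/12$. We have $e^{-\gamma\tau_n}\le4/(n+4)$ and $\theta^{-1/q}\alpha_n^\beta\le12/(\eta n^\beta)$. Hence
\[
\|\mathbf 1_Ez_{2n}\|_{L^p}\le\frac{24\kappa R_0}{n+4}+\frac{2880\kappa p(26\hat AR_0+\hat B)}{\eta n^\beta}.
\]
Adding the bounds from Steps 2 and 3, and using $\hat A\ge\eta$ and $\kappa\ge1$, proves the theorem.
\end{proof}

\section{Proof of the lemmas used in the main theorems}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:det}]
\emph{Case 1: $r\le8pm$.} By \eqref{eq:basic} and \eqref{eq:U},
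\[
\U(z',v')+|\langle\nabla\Psi(z),D+w-v\rangle|\le\tfrac32(r+m)^p+3pm\,r^{p-1}\le2(9pm)^p\le2e^{-pt/2}(15pm)^p,
\]
where we used $9\sqrt e\le15$. The other terms on the right side of the claim are non-negative.

\emph{Case 2: $r>8pm$.} If $\|y-z\|\le m$, then $|\rho(y)/r-1|\le1/(8p)$. For $|s|\le2p$ this gives $\rho(y)^s\le(1-\frac1{8p})^{-2p}r^s\le\frac43r^s$. Write
\[
\nabla\Psi(y)-\nabla\Psi(z)=\tfrac p2\rho(y)^{p-2}\big(\nabla\Phi(y)-\nabla\Phi(z)\big)+\tfrac p2\big(\rho(y)^{p-2}-r^{p-2}\big)\nabla\Phi(z).
\]
Using the exponents $s=p-2$ and $s=p-3$, we obtain
\begin{equation}\label{eq:loc}
\|\nabla\Psi(y)-\nabla\Psi(z)\|_*\le\tfrac43p(1+|p-2|)r^{p-2}\|y-z\|\le3p^2r^{p-2}\|y-z\|.
\end{equation}
Next, $\|v'\|\le m+m^2/r\le9m/8$ and $\rho(z')\ge7r/8$. Thus $p\|v\|\le\rho(z)/2$ and $p\|v'\|\le\rho(z')/2$, so the clipping is inactive at both $(z,v)$ and $(z',v')$. Put $\Omega=p^2r^{p-2}m^2$. By \eqref{eq:loc},
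\begin{align*}
\Psi(z')&\le\Psi(z+D)\le\Psi(z)+\langle\nabla\Psi(z),D\rangle+\tfrac32\Omega,\\
\langle\nabla\Psi(z'),v'\rangle&=\langle\nabla\Psi(z),w\rangle+\langle\nabla\Psi(z),v'-w\rangle+\langle\nabla\Psi(z')-\nabla\Psi(z),v'\rangle
\le\langle\nabla\Psi(z),w\rangle+\Omega+\tfrac{27}{8}\Omega .
\end{align*}
Adding these gives $\U(z',v')\le\U(z,v)+\langle\nabla\Psi(z),D+w-v\rangle+6\Omega$. Since $t\le m/r$,
\[
\U(z,v)=(1-\tfrac{pt}2)\U(z,v)+\tfrac{pt}2\Psi(z)+\tfrac{pt}2\langle\nabla\Psi(z),v\rangle\le e^{-pt/2}\U(z,v)+\tfrac{pt}2\Psi(z)+\tfrac12\Omega .
\]
Finally, $pt\le1/8$ gives $\frac{13}2\le7e^{-pt/2}$, and $pm\le r$ gives $\Omega\le r^{p-q}(pm)^q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
We work on $E$. Apply Lemma \ref{lem:det} with $z=z_k$, $z'=\tilde x_{k+1}-x^*$, $D=z'-z$, $t=\eta\alpha_k$, and
\begin{gather*}
v=\alpha_kV_{x_k}(Y_k),\qquad w=\alpha_kV_{x_k}(Y_{k+1}),\qquad v'=\alpha_{k+1}V_{\tilde x_{k+1}}(Y_{k+1}),\\
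m=\alpha_k\Big[\big(\eta+\zeta+A_1(Y_k)+A_2(Y_k)+A_2(Y_{k+1})\big)\|z_k\|+B_1(Y_k)+B_2(Y_k)+B_2(Y_{k+1})+\|M_k\|\Big].
\end{gather*}
Assumptions \ref{as:F} and \ref{as:V} show that $\|D\|,\|v\|,\|w\|,tr\le m$. By \eqref{eq:steps},
\[
r\|v'-w\|\le\|z_k\|\big(\alpha_kA_2(Y_{k+1})\|z'-z\|+\zeta\alpha_k\|w\|\big)\le m^2 .
\]
So the hypotheses of Lemma \ref{lem:det} hold. By (ii) and \eqref{eq:U}, $U_{k+1}\le\U(z',v')$.

Put $h=p\kappa\alpha_kH_k$ and $g=p\alpha_kG_k$. Minkowski's inequality and (i) give $\E[(pm)^p|\F_k]^{1/p}\le hr+g$. In particular, every term in Lemma \ref{lem:det} is conditionally integrable. The Poisson equation gives $\E[D+w-v|\F_k]=\alpha_k\bar F(x_k)$. By \eqref{eq:basic}, the sum of the last two terms in Lemma \ref{lem:det} therefore has non-positive conditional mean. Hence
\[
\E[U_{k+1}|\F_k]\le e^{-p\eta\alpha_k/2}\Big[U_k+\big(14h^q+(30h)^p\big)r^p+14r^{p-q}g^q+(30g)^p\Big].
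\]
Let $\epsilon=\theta\alpha_k/2\le1$. Considering the cases $14g^q\le\epsilon r^q$ and $14g^q>\epsilon r^q$ shows that $14r^{p-q}g^q\le\epsilon r^p+\epsilon(14g^q/\epsilon)^{p/q}$. Consequently,
\[
14r^{p-q}g^q+(30g)^p\le\epsilon r^p+2\epsilon^{1-p/q}(30g)^p\le\epsilon r^p+\theta\alpha_k\big(60p\,\theta^{-1/q}\alpha_k^\beta G_k\big)^p .
\]
Since $r^p\le2U_k$, the coefficient of $U_k$ inside the bracket is at most
\[
1+\theta\alpha_k+28h^q+2(30h)^p\le e^{p\theta\alpha_k}\big(1+(120h)^q\big)^{p/q}=e^{p\theta\alpha_k+p\ell_k}.
\]
Here we used $(1+x)^s\ge1+(x+x^s)/2$ for $x\geq0$ and $s\ge1$. As $\eta/2=\gamma+3\theta$, this proves \eqref{eq:one}.

The variable $W_{k+1}$ is $\F_k$-measurable, non-negative, and at least $W_k+\ell_k-\theta\alpha_k$. Put $\nu_k=\E[\mathbf 1_Ee^{-pW_k}U_k]$ and $c=60p\,\theta^{-1/q}\hat G$. Multiplying \eqref{eq:one} by $\mathbf 1_Ee^{-pW_{k+1}}$ and taking expectations gives
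\[
\nu_{k+1}\le e^{-p(\gamma+\theta)\alpha_k}\nu_k+\theta\alpha_k(c\alpha_k^\beta)^p .
\]
Iterating,
\[
\nu_k\le e^{-p\gamma\tau_k}\nu_0+\sum_{j<k}\theta\alpha_je^{-\theta(\tau_k-\tau_{j+1})}\big(c\alpha_j^\beta e^{-\gamma(\tau_k-\tau_{j+1})}\big)^p
\le\tfrac32e^{-p\gamma\tau_k}\|z_0\|^p+e^{1/6}\big(\sqrt e\,c\alpha_k^\beta\big)^p .
\]
The last step uses \eqref{eq:steps}, the bounds $\gamma\alpha_j\le1/2$ and $\theta\alpha_j\le1/6$, and $\sum_{j<k}\theta\alpha_je^{-\theta(\tau_k-\tau_j)}\le\int_0^{\tau_k}\theta e^{-\theta(\tau_k-s)}ds\le1$. The claim follows from $\|z_k\|^p\le2\kappa^pU_k$ and $120e^{2/3}\le240$.
\end{proof}

\begin{remark}
Lemma \ref{lem:det} also applies when $z'$ is the error after the projection of \cite{HM}, provided $m$ is multiplied by a norm-equivalence constant. On a ball of diameter $\mathsf D$ we may take $H_k=0$ and $G_k$ proportional to $\mathsf D A(Y_k)+B(Y_k)$, so that $W_k=0$. For our step sizes this recovers their bound, up to constants and with $2\gamma$ in place of $\eta$ in the transient term. It also extends that bound to all $p>1$.
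\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:queue}]
Write $h_j=120p\kappa A(Y_j)$. Then $\|h_j\|_{L^p}\le a$ and $\ell_j\le(\alpha_jh_j)^q$, so $\|\ell_j\|_{L^{p/q}}\le a^q\alpha_j^q$.

(a) Since $p/q\ge1$, this follows from the inequalities of Minkowski and Markov.

(b) For $i\ge0$, let $m_i$ be the least $m\in[n,k]$ with $\theta(\tau_k-\tau_m)\le2^i$. Suppose that $W_{n,k}>1$, with the maximum attained at $m$. Let $i\ge0$ be the least integer with $\theta(\tau_k-\tau_m)\le2^i$. There are at most $J_k$ possible values of $i$. We have $m\ge m_i$, and so
\[
\sum_{j=m_i}^{k-1}\ell_j>1+\theta(\tau_k-\tau_m)\ge2^{i-1}.
\]
For each fixed $i$, the sum on the left has $L^{p/q}$ norm at most $a^q\alpha_n^{q-1}2^i/\theta$. It therefore exceeds $2^{i-1}$ with probability at most $(2a^q\alpha_n^{q-1}/\theta)^{p/q}$. A union bound over $i$ gives the claim.

(c) Let $\lambda_j=\frac1q\log(1+(\alpha_jt)^q)$ and $\Lambda=\sum_j\lambda_j$. Since $\alpha_j\le\alpha(j+1)^{-\xi}$, comparison with an integral gives $2\Lambda\le C_0t^{1/\xi}$. For $s,x\ge0$ we have $\log(1+sx)\le(1+s)\log(1+x)$. Hence
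\[
S_\infty\le\Lambda+\sum_j\lambda_j(h_j/t)^q .
\]
The last sum has $L^{p/q}$ norm at most $\Lambda(a/t)^q$. So it exceeds $\Lambda$ with probability at most $(a/t)^p$.
\end{proof}

\section{Examples with slowly decaying failure probability}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both constructions $M_k=0$. The chain starts at a state $o$ and is eventually absorbed at a state $\partial$, so its unique stationary distribution is the point mass at $\partial$. We use the bound $1-\alpha_j\ge e^{-2\alpha_j}$.

(a) From $o$, the chain moves to $(i,1)$ with probability $\pi_i=(2^{\xi p}-1)2^{-i\xi p}$, for $i\ge1$. It then visits $(i,2),\dots,(i,2^{i+1}-1),\partial$ in order. Put $a_i=4/\alpha_{2^{i+1}}$. Define $b(i,j)=(-1)^ja_i$ for $2^i\le j<2^{i+1}$, and $b=0$ at all other states. Let $F(x,y)=(b(y)-1)x$.

The non-zero values of $b$ occur in consecutive pairs $a_i,-a_i$. Hence $V_x(y)=x\min\{b(y),0\}$ solves the Poisson equation. We may take $A_1=1+|b|$, $A_2=|b|$ and $B=0$. At a time $k\in[2^i,2^{i+1})$, only branch $i$ has $b(Y_k)\ne0$. Thus $\E|b(Y_k)|^p=\pi_ia_i^p$, which is bounded in $k$. From any other initial state $b(Y_k)$ is bounded, so the moment condition holds from every state, as \cite{HM} requires.

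Given $t\in[2,k/4]$, choose $i$ with $t\le2^i<2t$, so that $2^{i+1}\le k$. On branch $i$, the product $x_k=\prod_{j<k}(1-\alpha_j+\alpha_jb(Y_j))$ has $2^i$ factors of modulus at least $\alpha_ja_i-1\ge3$. The other factors equal $1-\alpha_j$. Therefore $|x_k|\ge e^{t-2\tau_k}$ with probability at least $\pi_i\ge ct^{-\xi p}$.

(b) Let $N=\lfloor c_0/\alpha_k\rfloor$, where $c_0>0$ is small enough that $1\le N\le k/2$ for all large $k$. Let $I=\{k-N,\dots,k-1\}$. Define a random sequence $\sigma=(\sigma_j)$, vanishing outside $I$, as follows. With probability $1-2\delta$, it is zero. On the remaining event:
\begin{itemize}
\item if $p\ge2$, then $\sigma_j=(2\delta)^{-1/p}$ for all $j\in I$;
\item if $p<2$, then $\sigma_j=(N/(2\delta))^{1/p}$ at one uniformly chosen $j\in I$, and $\sigma_j=0$ elsewhere.
\end{itemize}
In both cases $\E\sigma_j^p\le1$. Let $\omega_j$ be i.i.d.\ standard normal variables independent of $\sigma$. Set $Y_j=(j,\sigma,\omega_j)$ for $1\le j<k$ and $Y_j=\partial$ for $j\geq k$, and let $F(x,Y_j)=-x+\sigma_j\omega_j$. Then $V_x(Y_j)=\sigma_j\omega_j$ solves the Poisson equation, and $\hat A,\hat B\le C$.

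For $j\in I$ we have $\alpha_k\le\alpha_j\le2\alpha_k$. So the coefficient of $\sigma_j\omega_j$ in $x_k$ is $\alpha_j\prod_{l=j+1}^{k-1}(1-\alpha_l)\ge e^{-4c_0}\alpha_k$. Given any $\sigma\neq0$, the variable $x_k$ is therefore centered normal, with standard deviation at least
\[
e^{-4c_0}\alpha_kN^{1/q}(2\delta)^{-1/p}\ge2c\,\alpha_k^\beta\delta^{-1/p}.
\]
Its modulus exceeds half of its standard deviation with probability greater than $1/2$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
(a) Suppose that $\delta(k)\tau_k^{\xi p}\to\infty$. Then for large $k$ the exponential in \eqref{eq:f} equals one, and $\delta(k)^{-1/p}\EE_k\le\tau_k^\xi\EE_k$. This tends to zero by \eqref{eq:decay}. Suppose instead that $\delta(k)\tau_k^{\xi p}\to0$. Then the exponent divided by $\tau_k$ tends to infinity, while $\EE_k\ge e^{-\gamma\tau_k}\EE_0$ by \eqref{eq:steps}. So the bound diverges. The summability criterion follows from $\tau_k\asymp k^{1-\xi}$ for $\xi<1$ and $\tau_k\asymp\log k$ for $\xi=1$.

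(b) Suppose that a valid bound has a summable threshold $\delta_0$. The sequence $\delta(k)=\delta_0(k)(\sum_{j\ge k}\delta_0(j))^{-1/2}$ is also summable, and $\delta(k)/\delta_0(k)\to\infty$. Thus $f(k,\delta(k))<1$ for large $k$, which implies
\begin{equation}\label{eq:sum}
\sum_k\PP(|x_k|\ge1)<\infty .
\end{equation}
This contradicts Theorem \ref{thm:lower}(a), because $\sum_k\tau_k^{-\xi p}=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mm1}]
We use the excursion of the queue considered in \cite{BCDKM,HM}. Here it has length of order $\log k$, and we also control the contraction that follows it. Constants may depend on $\lambda$.

Put $f_j=(j+Q_{j+1}-\bar Q)/(j+1)$ and $j_0=\lceil2\bar Q\rceil+2$. Then $x_{j+1}=f_jx_j+\omega_j/(j+1)$, and $f_j\ge1/2$ for $j\ge j_0$. Given the queue, $x_k$ is normal with standard deviation at least $j_0^{-1}\prod_{j=j_0}^{k-1}f_j$.

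Fix $\epsilon>0$ and let $n=\lceil(1+\epsilon)\log k\rceil$. The event $E=\{D_1=\dots=D_n=1\}$ has probability $\lambda^n$. On $E$ we have $f_j=2-(\bar Q+1)/(j+1)$ for $j<n$. For $n\le j<2n$ we have $Q_{j+1}\ge2n-j-1$, and so $f_j\ge(2n-1-\bar Q)/(j+1)$. By Stirling's formula, for large $k$,
\begin{equation}\label{eq:burst}
\prod_{j=j_0}^{2n-1}f_j\ge n^{-C}\,2^n\,\frac{(2n)^n\,n!}{(2n)!}\ge n^{-C'}e^n\qquad\text{on }E .
\end{equation}

Let $Q'$ be the queue that has the same increments and starts from $Q'_{2n}=0$. It is independent of $E$, and $Q'_j\le Q_j$. It is stochastically dominated by the stationary geometric law, so each of its moments is bounded uniformly in $j$. Put $u_j=(Q'_{j+1}-\bar Q-1)/(j+1)$, so that $u_j\ge-1/2$. Then $\log f_j\ge\log(1+u_j)\ge u_j-u_j^2$, which gives
\[
\sum_{j=2n}^{k-1}\log f_j\ge-\log k+\sum_{j=2n+1}^{k}\frac{Q'_j-\bar Q}{j}-\sum_{j\ge2n}u_j^2 .
\]
The last sum is bounded in $L^1$. For the middle sum, the function $g(y)=y(y+1)/(2(1-2\lambda))$ satisfies $g(y)-Pg(y)=y-\bar Q$. Hence
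\[
Q'_j-\bar Q=\big(g(Q'_{j+1})-Pg(Q'_j)\big)+\big(g(Q'_j)-g(Q'_{j+1})\big).
\]
Orthogonality of the martingale differences and summation by parts show that the middle sum is bounded in $L^2$, uniformly in $n$ and $k$. By Markov's inequality, $\prod_{j=2n}^{k-1}f_j\ge c/k$ on an event that is independent of $E$ and has probability at least $1/2$.

Together with \eqref{eq:burst}, this shows that for large $k$ the conditional standard deviation of $x_k$ is at least one with probability at least $\lambda^n/2$. A normal variable with standard deviation at least one lies outside $(-1,1)$ with probability greater than $0.3$. Thus
\[
\PP(|x_k|\ge1)\ge0.15\,\lambda\,k^{-(1+\epsilon)\log(1/\lambda)} .
\]
Since $\epsilon$ is arbitrary, the first claim follows. If $\lambda>1/e$ we may take $s<1$. Then \eqref{eq:sum} fails, so no summable threshold exists.
\end{proof}

\end{document}
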